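Claude

*Autonomous unpublished manuscript*

ON THE MINIMAX THEOREM AND RAMSEY NUMBERS

**0.** Throughout, $C$ and $D$ are non-empty compact metric spaces and $F(x,y)$ is a continuous real function on $C\times D$. Put

$$\beta=\max_{y\in D}\min_{x\in C}F(x,y),\qquad \alpha_k=\min_{x^1,\dots,x^k\in C}\ \max_{y\in D}\ \min_{1\leqslant i\leqslant k}F(x^i,y).$$

Clearly $\alpha_k\geqslant\beta$. We ask for which $k$ one has

$$\alpha_k=\beta. \tag{0.1}$$

For $k=1$ this is the minimax equality. In general, it says that the first player can list $k$ strategies in advance and still guarantee $\beta$ when he replies only from this list. Without further assumptions no $k$ need exist, as the scalar product on the unit circle shows.

Wu [16] and Tuy [13] discovered that the minimax equality is a consequence of connectedness. Tuy's two conditions are that finite intersections of upper level sets in $D$ be connected, and that any two points of $C$ be joined by a path which meets every lower level set in an interval. Later theorems of this kind, such as those of König [7] and of Greco and Horvath [5], again concern $k=1$.

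Here we allow both conditions to fail by a bounded amount. The intersections in $D$, taken at possibly different levels near $\beta$, may have $q$ components. In $C$, a path is required only for some two out of any $p+1$ points.

Theorem 1 solves the problem when $F$ is strictly quasiconvex along the paths and the joined pairs form a closed set. The least $k$ which always suffices is then exactly

$$R(p+1,q+1)-1,$$

where $R$ is the Ramsey number. It does not depend on the dimension of either space. Thus five strategies suffice, and may be needed, for $p=q=2$, and seventeen for $p=q=3$.

The other two theorems examine the role of strictness when $p=1$, where the above number equals $q$. In Theorem 2 we only require a uniformly quasiconvex function on each lower level set separately, as is natural on a Riemannian manifold. Then $q(q+1)/2$ strategies suffice, but no bound linear in $q$ is valid. Theorem 3 requires no strictness, and its bound depends also on a Vapnik–Chervonenkis dimension. We have not been able to decide whether this dependence can be removed. For $p=q=1$ our theorems add nothing to [13], where the assumptions are weaker.

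The quantity $\alpha_k$ occurs in robust optimization; Buchheim and Kurtz [2] showed that $n+1$ strategies suffice for a bilinear function and a convex $D\subset\mathbf R^n$. Families whose intersections have boundedly many components occur in Helly-type theorems (see [3]). In both settings the bounds grow with the dimension.

**1.** Let $p$ and $q$ be positive integers. We call $F$ *$q$-connected in $y$* if

(i) there is an $\varepsilon>0$ such that every set

$$\{y\in D\colon F(a^i,y)\geqslant\eta_i,\ i=1,\dots,l\}, \tag{1.1}$$

where $l\geqslant0$, $a^i\in C$ and $\beta<\eta_i<\beta+\varepsilon$, has at most $q$ components.

We call $F$ *strictly $p$-joined in $x$* if there is a closed, symmetric and reflexive relation on $C$, whose pairs will be called *joined*, such that

(ii) among any $p+1$ points of $C$ some two are joined;

(iii) for any distinct joined points $a,b$ there is a continuous $u\colon[0,1]\to C$ with $u(0)=a$, $u(1)=b$ and

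$$F(u(\lambda),y)<\max\{F(u(\mu),y),\,F(u(\mu'),y)\}\qquad(\mu<\lambda<\mu',\ y\in D). \tag{1.2}$$

Condition (1.2) is the strict form of the path condition of Wu and Tuy.

The Ramsey number $R(p+1,q+1)$ is the least $n$ such that every graph with $n$ vertices has $p+1$ pairwise adjacent or $q+1$ pairwise non-adjacent vertices.

THEOREM 1. *Assume that*

(1) *$F$ is $q$-connected in $y$;*

(2) *$F$ is strictly $p$-joined in $x$.*

*Then* (0.1) *holds for $k=R(p+1,q+1)-1$. For no $p$ and $q$ can this number be lowered.*

We need some notation and four lemmas. Fix $\gamma\in(\beta,\beta+\varepsilon)$ and put

$$C(y)=\{x\in C\colon F(x,y)\leqslant\gamma\}.$$

These *level sets* are non-empty and compact. If $Z\subset C$ is closed, then so is $\{y\colon C(y)\cap Z\neq\emptyset\}$. For $E\subset D$ and $T\subset C$ write

$$E_T=\{y\in E\colon C(y)\cap T=\emptyset\},$$

and say that $T$ *covers* $E$ if $E_T=\emptyset$. To prove (0.1) it is enough to cover $D$ by at most $k$ points for every $\gamma$ close to $\beta$.

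A *subgame* is a pair $(K,E)$, where $K\subset C$ is closed, $E\subset D$, and $K$ covers $E$. For a finite $S\subset E$ let

$$H_{K,E}(S)=\Big\{y\in E\colon K\cap C(y)\subset\bigcup_{s\in S}C(s)\Big\}.$$

Call $S$ *separated* in $(K,E)$ if $H_{K,E}(S)$ can be partitioned into relatively closed sets, each containing exactly one point of $S$. The *width* $w(K,E)$ is the supremum of the cardinalities of separated sets. It is zero only if $E$ is empty.

Finally, let $\langle S\rangle$ be the intersection of all sets (1.1) which contain $S$. If $F(x,s)>\gamma$ for all $s\in S$, then $F(x,y)>\gamma$ for all $y\in\langle S\rangle$. Hence

$$S\subset\langle S\rangle\subset H_{C,D}(S). \tag{1.3}$$

LEMMA 1.1. (a) *If $F$ is $q$-connected in $y$, then no set $\langle S\rangle$ is a union of $q+1$ disjoint non-empty closed sets, and $w(C,D)\leqslant q$.*

(b) *If $(K,E)$ and $(K',E_T)$ are subgames with $K'\subset K$ and $T\subset K$, then $w(K',E_T)\leqslant w(K,E)$.*

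(c) *Let $(K,E)$ be a subgame in which all the sets $K\cap C(y)$, $y\in E$, are connected. If $y^0\in E$ and $T=K\cap C(y^0)$, then $w(K,E_T)\leqslant w(K,E)-1$.*

Proof. (a) The $q+1$ closed sets would have disjoint open neighbourhoods. By compactness, some set (1.1) containing $\langle S\rangle$ would lie in the union of these neighbourhoods, and would thus have more than $q$ components. The second assertion follows from (1.3).

(b) For $S\subset E_T$ we have $S\subset H_{K,E}(S)\subset H_{K',E_T}(S)$. So a set separated in $(K',E_T)$ is separated in $(K,E)$.

(c) Let $S$ be separated in $(K,E_T)$. The closed sets $T$ and $T'=K\cap\bigcup_{s\in S}C(s)$ are disjoint. For $y\in H_{K,E}(S\cup\{y^0\})$ the connected set $K\cap C(y)$ therefore meets exactly one of them. This divides $H_{K,E}(S\cup\{y^0\})$ into two relatively closed parts. One contains $y^0$, and the other is $H_{K,E_T}(S)$. Thus $S\cup\{y^0\}$ is separated in $(K,E)$.

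The next lemma adapts the familiar greedy proof of Gallai's theorem on piercing intervals (for that theorem see, e.g., [10]). Given a subgame $(K,E)$ and a continuous function $\varphi$ on $K$, put

$$g(y)=\min\{\varphi(x)\colon x\in K\cap C(y)\},\qquad r(T)=\sup\{g(y)\colon y\in E_T\},$$

with $\sup\emptyset=-\infty$. Call distinct points $a,b\in K$ *linked* if there is a path $u$ in $K$ from $a$ to $b$ which lies in every level set containing both $a$ and $b$, and which satisfies

$$\varphi(u(\lambda))<\max\{\varphi(a),\varphi(b)\}\qquad(0<\lambda<1).$$

LEMMA 1.2. *Suppose that $w(K,E)\leqslant w$, that any $n+1$ distinct points of $K$ include $w+1$ pairwise linked ones, and that*

(∗) *for every finite $T\subset K$ with $E_T\neq\emptyset$ there is a finite set $P\subset\{x\in K\colon\varphi(x)\leqslant r(T)\}$ with $r(T\cup P)<r(T)$.*

*Then $E$ is covered by at most $n$ points of $K$.*

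Proof. Start from $T=\emptyset$. As long as $E_T\ne\emptyset$ and $|T|\leqslant n$, add to $T$ a set $P$ as in (∗), chosen minimal under inclusion. Each step enlarges $T$, so the process stops.

Consider one step and a point $x\in P$. By minimality, there are $y\in E_{T\cup(P\setminus\{x\})}$ with $g(y)$ arbitrarily close to $r(T)$. As soon as $g(y)>r(T\cup P)$, the set $C(y)$ must contain $x$. It contains no point added later, since $\varphi\leqslant r(T\cup P)$ at all such points. It follows also that $\varphi(x)=r(T)$. Thus the final set $T$ satisfies $r(T)<\varphi(x)$ for every $x\in T$, and

$$(\forall x\in T)\ (\forall r<\varphi(x))\ (\exists y\in E)\quad C(y)\cap T=\{x\},\quad g(y)>r. \tag{1.4}$$

Suppose that $|T|>n$. Take pairwise linked points $x^0,\dots,x^w\in T$ with $\varphi(x^0)\leqslant\dots\leqslant\varphi(x^w)$. We shall choose $y^0,\dots,y^w\in E$ in succession, with $C(y^j)\cap T=\{x^j\}$.

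When $y^0,\dots,y^{j-1}$ have been chosen, the closed set $C(y^0)\cup\dots\cup C(y^{j-1})$ does not contain $x^j$. Hence, for each $i<j$, the path linking $x^i$ to $x^j$ has a point $z^{ij}$ outside this set with $\varphi(z^{ij})<\varphi(x^j)$. By (1.4) we can choose $y^j$ so that $g(y^j)$ exceeds $r(T)$ and the values of $\varphi$ at all the points $z$ selected so far. In the end, no $z^{ij}$ belongs to any $C(y^l)$.

Let $S=\{y^0,\dots,y^w\}$ and $y\in H_{K,E}(S)$. Then $g(y)\geqslant\min_j g(y^j)>r(T)$, so $C(y)$ meets $T$, necessarily in some of the points $x^j$. It cannot contain both $x^i$ and $x^j$, for it would then contain $z^{ij}$. The closed conditions $x^j\in C(y)$ therefore partition $H_{K,E}(S)$. So $S$ is separated, contrary to $w(K,E)\leqslant w$.

Hence $|T|\leqslant n$, and the process stopped because $T$ covers $E$.

Property (∗) is not automatic. The supremum $r(T)$ need not be attained, and the level sets which nearly attain it may be disconnected and may approach a point without containing it.

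LEMMA 1.3. *Under the assumptions of Theorem* 1, *property* (∗) *holds for the subgame $(C,D)$ and $\varphi(x)=F(x,\tilde y)$, where $\tilde y\in D$ is arbitrary.*

Proof. Every $x\in C$ is joined to all points of some neighbourhood of $x$. Indeed, otherwise there would be points $a^n\to x$ not joined to $x$. Since the relation is closed, each $a^n$ would be joined to only finitely many of the others, and a subsequence would contradict (ii). (For segments in a linear space this observation is classical; cf. [6].)

Suppose that (∗) fails for some $T$. Put $E=D_T$, $r=r(T)$ and

$$B=\{x\in C\colon\varphi(x)\leqslant r\},\qquad A(y)=B\cap C(y).$$

Then $A(y)\neq\emptyset$ for $y\in E$. Moreover, for every finite $P\subset C$ and every $r'<r$, the set

$$G(P,r')=\{y\in E\colon A(y)\cap P=\emptyset,\ g(y)>r'\} \tag{1.5}$$

is non-empty.

Call $\bar y\in D$ *critical* if it is the limit of a sequence $y^n\in E$ with $g(y^n)\to r$. We claim that

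$$\text{if }\bar y\text{ is critical, no two distinct points of }A(\bar y)\text{ are joined.} \tag{1.6}$$

For otherwise (1.2) would give a point $z$ with $\varphi(z)<r$ and $F(z,\bar y)<\gamma$. Then $g(y^n)\leqslant\varphi(z)$ for all large $n$, which is impossible.

The closures of the sets (1.5) have the finite intersection property, and hence a common point $y^*$. This point is critical. By (1.6) and (ii), the set

$$L^*=\{x\in C(y^*)\colon\varphi(x)=r\}$$

is finite.

Say that a set $L\subset L^*$ is *attracting* if, for every open $U\supset L$ and every finite $P$, some $y\in E$ satisfies $A(y)\subset U\setminus P$. The empty set is not attracting. The set $L^*$ is attracting: there are $y^n\in G(P,r-1/n)$ tending to $y^*$, and every cluster point of a sequence $a^n\in A(y^n)$ lies in $L^*$.

Take a minimal attracting set $L$ and a point $x\in L$. By minimality, there are an open set $U_0\supset L\setminus\{x\}$ and a finite set $P_0$ such that

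$$(\forall y\in E)\quad A(y)\not\subset U_0\setminus P_0. \tag{1.7}$$

We may assume that $x\in P_0$. Choose $y^n\in E$ so that $A(y^n)$ misses $P_0$ and lies within distance $1/n$ of $L$. Then $g(y^n)\to r$ and $x\notin C(y^n)$. By (1.7) the compact sets

$$Z_n=A(y^n)\setminus U_0$$

are non-empty, and they converge to $\{x\}$. Passing to a subsequence, let $y^n\to\bar y$. Then $\bar y$ is critical and $x\in A(\bar y)$.

Let $V$ be a neighbourhood of $x$ whose points are all joined to $x$. We may assume that every $Z_n$ lies in $V$. By (1.6),

$$F(z,\bar y)>\gamma\qquad(z\in B\cap V,\ z\neq x).$$

We now choose indices $n_0<\dots<n_q$, the first one arbitrarily. Given $n_0,\dots,n_j$, take a closed ball about $x$, of radius $\sigma_j>0$, which lies in $V$ and misses $C(y^{n_0}),\dots,C(y^{n_j})$. On the compact set

$$\Sigma_j=\{z\in B\colon d(z,x)=\sigma_j\}$$

the functions $F(\cdot,y^{n_0}),\dots,F(\cdot,y^{n_j})$ and $F(\cdot,\bar y)$ all exceed some number $\eta_j\in(\gamma,\beta+\varepsilon)$. By uniform continuity, every sufficiently large $n$ satisfies

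$$F(z,y^n)>\eta_j\quad(z\in\Sigma_j),\qquad F(x,y)-F(b,y)<\eta_j-\gamma\quad(b\in Z_n,\ y\in D). \tag{1.8}$$

All later indices are chosen among these $n$.

Let $S=\{y^{n_0},\dots,y^{n_q}\}$ and $y\in\langle S\rangle$. By (1.3) we have $y\in E$ and $A(y)\subset\bigcup_jA(y^{n_j})$. Hence $A(y)$ misses $P_0$, and by (1.7) it meets some $Z_{n_j}$.

Suppose that $C(y)$ contained points $a\in Z_{n_j}$ and $b\in Z_{n_l}$ with $j<l$. Then $F(a,y)\leqslant\gamma$ and, by (1.8), $F(x,y)<\eta_j$. The path (iii) from $x$ to $a$ stays in $B$. Since $d(a,x)>\sigma_j$, it meets $\Sigma_j$ at a point $z$, and $F(z,y)<\eta_j$. But $F(z,s)\geqslant\eta_j$ for all $s\in S$, so this contradicts $y\in\langle S\rangle$.

Consequently the conditions $C(y)\cap Z_{n_j}\neq\emptyset$, $j=0,\dots,q$, partition $\langle S\rangle$ into $q+1$ non-empty closed sets, contrary to Lemma 1.1(a).

For the examples we use the following realization of a finite graph $\Gamma$ with vertex set $W$. Let $D(\Gamma)$ consist of those $y\in[0,1]^W$ whose largest coordinate is $1$ and whose support is a vertex or an edge. A vertex $v$ is thus represented by the unit vector $e_v$, and an edge $vv'$ by the broken line from $e_v$ through $e_v+e_{v'}$ to $e_{v'}$.

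LEMMA 1.4. *If $\Gamma$ has no $q+1$ pairwise non-adjacent vertices, then every subset of $D(\Gamma)$ defined by inequalities $y_v\leqslant c_v$ has at most $q$ components.*

Proof. By lowering one coordinate, any point of the subset can be moved within it to some $e_v$. If the subset contains $e_v$ and $e_{v'}$ for adjacent $v,v'$, it contains the whole edge. Vertices taken from different components are therefore non-adjacent.

Proof of Theorem 1. Take $\varphi$ as in Lemma 1.3. Distinct joined points are then linked. By (ii), any $R(p+1,q+1)$ distinct points of $C$ include $q+1$ pairwise joined ones. Lemmas 1.1(a), 1.2 and 1.3 show that $D$ is covered by at most $R(p+1,q+1)-1$ points. Letting $\gamma\downarrow\beta$ we obtain (0.1).

To see that the number is exact, let $\Gamma$ be a graph with $N=R(p+1,q+1)-1$ vertices, of which no $p+1$ are pairwise adjacent and no $q+1$ are pairwise non-adjacent. Put

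$$C=\{te_v\colon v\in W,\ 0\leqslant t\leqslant1\},\qquad D=D(\Gamma),\qquad F(te_v,y)=t(1-2y_v)+\tfrac12t^2 .$$

Assumption (1) holds by Lemma 1.4.

Declare $te_v$ and $t'e_{v'}$ joined unless $t,t'>0$ and $vv'$ is an edge. This relation is closed and satisfies (ii). Connect joined points by the path of constant speed in the star $C$. On each ray, $F(\cdot,y)$ is strictly convex. If $v\neq v'$ are non-adjacent, then $y_v+y_{v'}\leqslant1$, so the outward slopes $1-2y_v$ and $1-2y_{v'}$ at the origin have a non-negative sum. Hence $F(\cdot,y)$ is strictly convex along the union of these two rays as well, and (iii) holds.

Every $y$ has a coordinate equal to $1$, whence $\beta=-\frac12$. Fewer than $N$ points miss some ray $\{te_v\colon t>0\}$, and $F(\cdot,e_v)$ is non-negative at all of them. Thus $\alpha_k\geqslant0$ for $k<N$, and the theorem is proved.

A subset of a linear space is called *$m$-convex* if, among any $m$ of its points, some two are the ends of a segment lying in the set (Valentine [14], Kay and Guay [6]).

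COROLLARY 1.1. *Let $C$ and $D$ be compact subsets of normed spaces, and let $F$ be continuous. Assume that*

(1) *$C$ is $(p+1)$-convex and $D$ is $(q+1)$-convex;*

(2) *$F$ is convex in $x$ on every segment lying in $C$;*

(3) *$F$ is quasiconcave in $y$ on every segment lying in $D$.*

*Then* (0.1) *holds for $k=R(p+1,q+1)-1$.*

Proof. Take linear functionals $\ell_n$ of norm at most $1$ which separate the points of $C$. For $\delta>0$ put

$$F_\delta(x,y)=F(x,y)+\delta\sum_n2^{-n}\ell_n(x)^2 .$$

Call two points joined if the segment between them lies in $C$. This relation is closed, and $F_\delta$ is strictly convex on such segments. Every set (1.1) for $F_\delta$ is $(q+1)$-convex, and so has at most $q$ components. Apply Theorem 1 to $F_\delta$ and let $\delta\downarrow0$.

Exchanging the players, we obtain the corresponding statement for the upper value.

COROLLARY 1.1′. *If, in addition, $F$ is concave in $y$ on every segment lying in $D$, then, for the same $k$,*

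$$\max_{y^1,\dots,y^k\in D}\ \min_{x\in C}\ \max_{1\leqslant i\leqslant k}F(x,y^i)=\min_{x\in C}\max_{y\in D}F(x,y).$$

A $(p+1)$-convex set need not be a union of $p$ convex sets. Already for closed planar sets, a number of pieces of order $p^2$ may be necessary [9]. No such decomposition was used above. We do not claim that the Ramsey number remains exact under the narrower assumptions of these corollaries.

**2.** On a compact Riemannian manifold without boundary, no continuous function is strictly quasiconvex along all short geodesics, as one sees at a point of maximum. Such functions do exist on small convex sets. We therefore ask for one on each level set separately.

For a given $\gamma$, call a closed set $K\subset C$ a *cell* if it carries a continuous function $\varphi$ with the following property. Any distinct $a,b\in K$ are linked, in the sense of Section 1, by a path $u$ for which

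$$\varphi(u(\tfrac12))\leqslant\max\{\varphi(a),\varphi(b)\}-\delta(d(a,b)), \tag{2.1}$$

where $\delta$ is a positive non-decreasing function on $(0,\infty)$, which may depend on $K$.

THEOREM 2. *Assume that*

(1) *$F$ is $q$-connected in $y$;*

(2) *for all $\gamma>\beta$ close to $\beta$, every level set $C(y)$ is a cell.*

*Then* (0.1) *holds for $k=q(q+1)/2$.*

*For $q=2$ this number cannot be lowered. Moreover, there is an absolute constant $c>0$ such that, for every $q\geqslant2$, some function satisfying* (1) *and* (2) *violates* (0.1) *for all $k<c(q/\log q)^{3/2}$.*

LEMMA 2.1. *If $(K,E)$ is a subgame of width at most $w$ and $K$ is a cell, then $E$ is covered by at most $w$ points of $K$.*

Proof. In view of Lemma 1.2 with $n=w$, we need only verify (∗). Suppose that it fails for $T$. Put $r=r(T)$ and

$$A(y)=\{x\in K\cap C(y)\colon\varphi(x)\leqslant r\}\qquad(y\in E_T).$$

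These sets are non-empty and compact. Each contains the paths linking its points, and so is connected. By (2.1) we have $g(y)\leqslant r-\delta(d(a,b))$ for distinct $a,b\in A(y)$. Hence the diameter of $A(y)$ tends to zero as $g(y)\to r$.

Define the non-empty sets $G(P,r')\subset E_T$ as in (1.5). By compactness, the closures of the sets $\bigcup\{A(y)\colon y\in G(P,r')\}$ have a common point $x$. Taking $P=\{x\}$, we find sets $A(y^n)$ which converge to $\{x\}$ and do not contain $x$. Some $w+1$ of them are pairwise disjoint. Let $S$ be the set of the corresponding $y^n$.

If $y\in H_{K,E}(S)$, then $y\in E_T$, and the connected set $A(y)$ lies in $\bigcup_{s\in S}A(s)$. It therefore meets exactly one of the sets $A(s)$. So $S$ is separated, a contradiction.

Proof of Theorem 2. We show by induction on $w$ that, if $w(C,E)\leqslant w$, then $E$ is covered by at most $w(w+1)/2$ points. This is trivial for empty $E$.

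Otherwise take $y^0\in E$ and put $K=C(y^0)$. Cells are connected, so Lemma 1.1(c) gives $w(C,E_K)\leqslant w-1$. Hence $E_K$ is covered by a set $T$ of at most $w(w-1)/2$ points. Then $(K,E_T)$ is a subgame, of width at most $w$ by Lemma 1.1(b). By Lemma 2.1, at most $w$ further points cover $E_T$. This completes the induction, and the first assertion follows from Lemma 1.1(a).

For the lower bounds, let $\Gamma$ be a graph with $n$ vertices which has no cycle of length $3$ or $4$ and no $q+1$ pairwise non-adjacent vertices. After adding bridges between its components we may assume it connected. Put

$$C=D=D(\Gamma),\qquad F(x,y)=-\max_{v\in W}x_vy_v .$$

Then $\beta=-1$, and (1) holds by Lemma 1.4.

Give $C$ the path metric in which each of the two straight halves of an edge has length $\frac12$, and let $-1<\gamma<-\frac12$. Each $C(y)$ is a ball about a vertex, or a union of two balls about adjacent vertices, the radii lying in $[\frac12,\frac34)$. It is thus a tree in which all simple paths are shorter than $\frac52$. Since no cycle is shorter than $5$, each of these paths is the unique shortest path between its ends. It therefore lies in every level set containing those ends. The squared distance from a point of the tree shows that $C(y)$ is a cell, with $\delta(t)=t^2/4$.

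For each $x\in C$ we have $F(x,e_v)<0$ for at most two vertices $v$. Hence $\alpha_k=0$ whenever $k<n/2$. The pentagon gives the assertion for $q=2$. By a theorem of Spencer [12], graphs of the required kind exist with $n\geqslant c'(q/\log q)^{3/2}$, where $c'>0$ is an absolute constant. This finishes the proof.

In these examples the shortest paths satisfy Tuy's original path condition at all levels slightly above $\beta$. So that condition, unlike its strict form, does not yield a bound linear in $q$.

COROLLARY 2.1. *Let $C$ be a compact geodesic metric space, for instance a compact connected Riemannian manifold. Assume that $F$ is $q$-connected in $y$ and that, for all $\gamma>\beta$ close to $\beta$, every level set*

(1) *contains all shortest paths between its points;*

(2) *carries a continuous function which is strictly convex along these paths.*

*Then* (0.1) *holds for $k=q(q+1)/2$.*

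Indeed, the shortest paths of length at least $t$ in a level set, parametrized with constant speed, form a compact family. This gives (2.1).

The number $q(q+1)/2$ also appears in a theorem of Wagon [15]: the vertices of a graph with no induced $4$-cycle and no $q+1$ pairwise non-adjacent vertices can be covered by $q(q+1)/2$ cliques. For the graphs used above, the two theorems give the same inequality $n\leqslant q(q+1)$.

**3.** In the last theorem, connectedness is the only condition of convexity type on either side.

Say that sets $A_0,\dots,A_d\subset C$ are *independent* if, for every $I\subset\{0,\dots,d\}$, some point of $C$ lies in $A_i$ precisely for $i\in I$. A family has *dual Vapnik–Chervonenkis dimension at most $d$* if it has no $d+1$ independent members.

THEOREM 3. *For all positive integers $q$ and $d$ there is a number $f(q,d)$ with the following property. Assume that*

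(1) *$F$ is $q$-connected in $y$;*

(2) *for all $\gamma>\beta$ close to $\beta$, every finite intersection of the level sets $C(y)$ is connected or empty;*

(3) *for each such $\gamma$, the level sets have dual Vapnik–Chervonenkis dimension at most $d$.*

*Then* (0.1) *holds for $k=f(q,d)$.*

We shall use the following theorem of Matoušek [8], which rests on the method of Alon and Kleitman [1].

LEMMA 3.1 (Matoušek). *For all integers $M>d\geqslant1$ there is a number $\tau(M,d)$ with the following property. Let a finite family of non-empty sets have dual Vapnik–Chervonenkis dimension at most $d$, and suppose that among any $M$ of its members some $d+1$ have a common point. Then some set of at most $\tau(M,d)$ points meets all its members.*

Proof of Theorem 3. Consider the subgames $(K,E)$ in which $K$ is $C$ or a finite intersection of level sets. We show by induction on $w$ that, if $w(K,E)\leqslant w$, then $E$ is covered by at most $f(w,d)$ points of $K$. We may take $f(0,d)=0$. For $w\geqslant1$ put

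$$f=f(w-1,d),\qquad M=(d+1)(fd+1).$$

Take a list of $M$ elements $y$ of $E$, and suppose that no point of $K$ lies in $C(y)$ for $d+1$ entries of the list. Starting from $(K_0,E_0)=(K,E)$, we construct subgames $(K_j,E_j)$ of width at most $w$.

Choose an entry $y^j\in E_j$ not chosen before, and put $K_{j+1}=K_j\cap C(y^j)$. By Lemma 1.1(c) and the inductive assumption, the set of those $y\in E_j$ for which $C(y)$ misses $K_{j+1}$ is covered by a set $T_j\subset K_j$ of at most $f$ points. Put $E_{j+1}=(E_j)_{T_j}$. Then $(K_{j+1},E_{j+1})$ is a subgame, and its width is at most $w$ by Lemma 1.1(b).

Each step uses one entry and discards at most $fd$ others, so $d+1$ steps can be made. The set $K_{d+1}$ is non-empty, because $y^d\in E_d$, and it lies in $K\cap C(y^0)\cap\dots\cap C(y^d)$. This contradicts our supposition.

Lemma 3.1 therefore applies to every finite family of the sets $K\cap C(y)$, $y\in E$. Let $\tau=\tau(M,d)$. For each $y\in E$, the $\tau$-tuples which meet $C(y)$ form a closed subset of the compact space $K^\tau$, and these subsets have the finite intersection property. Hence one $\tau$-tuple covers $E$, and we may take $f(w,d)=\tau$. The theorem now follows from Lemma 1.1(a).

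For $q=1$ no entry is ever discarded, and the construction shows that all finite intersections of level sets are non-empty. Assumption (3) is then superfluous, and the argument reduces to Tuy's induction [13], with the roles of the players exchanged.

A semialgebraic family of sets has finite dual Vapnik–Chervonenkis dimension ([4], Chapter 5). Applying this to the level sets, with both $y$ and $\gamma$ as parameters, we obtain

COROLLARY 3.1. *Assume that $C$, $D$ and $F$ are semialgebraic and that conditions* (1) *and* (2) *of Theorem* 3 *are satisfied. Then* (0.1) *holds for some finite $k$.*

We do not know, even for $q=2$, whether conditions (1) and (2) of Theorem 3 alone give a bound depending only on $q$. By the examples of Section 2, such a bound would have to be at least of order $(q/\log q)^{3/2}$.

REFERENCES

[1] N. Alon and D. J. Kleitman, *Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem*, Advances in Mathematics 96 (1992), p. 103-112.

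[2] C. Buchheim and J. Kurtz, *Min-max-min robust combinatorial optimization*, Mathematical Programming 163 (2017), p. 1-23.

[3] É. Colin de Verdière, G. Ginot and X. Goaoc, *Helly numbers of acyclic families*, Advances in Mathematics 253 (2014), p. 163-193.

[4] L. van den Dries, *Tame topology and o-minimal structures*, Cambridge 1998.

[5] G. H. Greco and C. D. Horvath, *A topological minimax theorem*, Journal of Optimization Theory and Applications 113 (2002), p. 513-536.

[6] D. C. Kay and M. D. Guay, *Convexity and a certain property $P_m$*, Israel Journal of Mathematics 8 (1970), p. 39-52.

[7] H. König, *A general minimax theorem based on connectedness*, Archiv der Mathematik 59 (1992), p. 55-64.

[8] J. Matoušek, *Bounded VC-dimension implies a fractional Helly theorem*, Discrete and Computational Geometry 31 (2004), p. 251-255.

[9] J. Matoušek and P. Valtr, *On visibility and covering by convex sets*, Israel Journal of Mathematics 113 (1999), p. 341-379.

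[10] D. McGinnis and S. Zerbib, *Using the KKM theorem*, arXiv:2408.03921 (2024).

[11] M. Sion, *On general minimax theorems*, Pacific Journal of Mathematics 8 (1958), p. 171-176.

[12] J. Spencer, *Asymptotic lower bounds for Ramsey functions*, Discrete Mathematics 20 (1977), p. 69-76.

[13] Hoàng Tụy, *On the general minimax theorem*, Colloquium Mathematicum 33 (1975), fasc. 1.

[14] F. A. Valentine, *A three point convexity property*, Pacific Journal of Mathematics 7 (1957), p. 1227-1235.

[15] S. Wagon, *A bound on the chromatic number of graphs without certain induced subgraphs*, Journal of Combinatorial Theory, Series B, 29 (1980), p. 345-346.

[16] Wu Wen-tzun, *A remark on the fundamental theorem in the theory of games*, Science Record 3 (1959), p. 229-233.
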